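\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\hC}{\widehat C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic LQ Control of PDEs Driven by White Noise:\\
A Short Proof of the Theorem of Hu and Tang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Tang solved the finite-horizon linear quadratic control problem for
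evolution equations with multiplicative white noise by means of a singular
Riccati equation. A short proof of their theorem is given under the same
assumptions: the semigroup smooths the state-dependent noise at an integrable
rate, the control-dependent noise is square summable, and the cost is
non-negative and coercive in the control. After a multiple of the unknown is
added to both sides of the Riccati equation, its Picard map preserves an order
interval and is a contraction there. This gives the solution on the whole time
interval by a deterministic argument. The optimal feedback then follows from
It\^o's formula and Fubini's theorem. No truncation of the noise, Yosida
approximation or quasi-linearization is needed.
\end{abstract}

\section{Introduction}

Let $A$ generate a strongly continuous semigroup on a Hilbert space $H$, and let
$\beta^1,\beta^2,\dots$ be independent Brownian motions. The subject of this
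paper is the control system
\begin{equation}\label{system}
dX_t=(AX_t+B_tu_t)\,dt+\sum_{j=1}^\infty\big(C_j(t)X_t+D_j(t)u_t\big)\,d\beta^j_t,
\qquad X_0=x,
\end{equation}
in which $u$ is to be chosen so as to minimize
\begin{equation}\label{cost}
J(x,u)=\E\int_0^T\big[\ip{Q_tX_t}{X_t}+\ip{R_tu_t}{u_t}\big]\,dt+\E\ip{GX_T}{X_T}.
\end{equation}
The coefficients are deterministic and bounded, $Q,G\ge0$, $R\ge\delta I$ with
$\delta>0$, and $\sum_j|D_j(t)v|^2\le c|v|^2$. The series $\sum_j|C_j(t)x|^2$ may
diverge, as it does for space-time white noise. One assumes only that
$\sum_j|e^{rA}C_j(t)x|^2\le cr^{-2\alpha}|x|^2$ for some $\alpha\in(0,\frac12)$.

The Riccati equation of stochastic linear quadratic (LQ) control goes back to
Wonham~\cite{Wonham}. In Hilbert spaces it was studied by
Ichikawa~\cite{Ichikawa}, Da Prato~\cite{DaPrato} and Flandoli~\cite{Flandoli}.
For a scalar Brownian motion, L\"u~\cite{Lu} allowed indefinite costs, and
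Guatteri and Tessitore~\cite{GT} treated random coefficients by a local
construction followed by continuation. The problem above was solved by Hu and
Tang~\cite{HT}. Their main result says that the Riccati equation has exactly one
non-negative, strongly continuous solution $P$ for which $\sum_jC_j^*P_tC_j$ is
of order at most $(T-t)^{-2\alpha}$, and that $P$ gives the optimal control in
feedback form (Theorems 4.4 and 5.2 of~\cite{HT}; we use the numbering of the
arXiv version).

The proof in~\cite{HT} passes to the limit three times. Lyapunov equations with
singular coefficients are solved by keeping finitely many Brownian motions,
representing the solution through a forward stochastic equation, and removing
the truncation. The Riccati solution is then the monotone limit of the solutions
of a sequence of such equations. Finally, the energy equality comes from another
truncation, applied to the state and Lyapunov equations together. The truncated
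identities in turn rest on Yosida approximation.

We prove the same result, as Theorems~\ref{Riccati} and~\ref{feedback}, without
these approximations. There are three points.
\begin{enumerate}
\item We take the integrand of the mild equation as the unknown. In
$\sum_jC_j^*P_tC_j$, each $C_j$ then stands next to the semigroup, and the
smoothing assumption bounds the sum directly (Lemma~\ref{key}).
\item The Riccati nonlinearity $\cR(P)$ is a minimum of affine functions of $P$.
This reduces its Lipschitz estimate to the linear bound just mentioned. It also
gives
\[
0\le \cR(P)+kP\le Q+\sum_jC_j^*PC_j+kP
\qquad\text{if } P\ge0 \text{ and } k\ge\delta^{-1}|B|^2|P|.
\]
So, once $kP$ is added to both sides of the equation, Picard iteration keeps $P$
between $0$ and the solution of a single Lyapunov equation. One contraction
yields existence on all of $[0,T]$, positivity and the singular estimate.
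\item For fixed $r$, the process $s\mapsto e^{(r-s)A}X_s$ is an ordinary It\^o
process. Applying It\^o's formula to it and integrating in $r$ gives the energy
equality.
\end{enumerate}

The tools have precedents. For the Lyapunov equation with white noise and
self-adjoint $A$, a global fixed point argument in exponentially weighted norms
was given by Andersson, Lang, Petersson and Schroer~\cite{ALPS}. Section~3 is a
variant of it that needs no fractional powers of $A$. Adding a multiple of the
unknown is a familiar device in the method of sub- and supersolutions; see
Amann~\cite{Amann}. For scalar Riccati equations with random coefficients,
Huang, Shao, Wang and Zhang~\cite{HSWZ} also use a contraction on an order
interval whose upper end solves a linear equation, and the usual comparison of
two minima at each other's minimizers. Each of their steps solves a nonlinear
backward equation. The third point is the idea of the mild It\^o formula of Da
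Prato, Jentzen and R\"ockner~\cite{DJR}, who trace it to Conus and Dalang. Our
contribution is the observation that the shifted Picard map solves the singular
operator Riccati equation outright, and the short proof that results. Only
textbook functional analysis and stochastic integration~\cite{DZ} are taken for
granted. We do not revisit the applications in~\cite{HT} to the infinite horizon
and to null controllability.

Section~2 states the assumptions and solves the state equation. Sections~3
and~4 treat the Lyapunov and Riccati equations and use no probability. Section~5
derives the optimal feedback, and Section~6 checks the assumptions for the
Anderson model.

\section{Formulation of the control problem}

Fix $T>0$ and real separable Hilbert spaces $H$ and $U$. We write $\cS(H)$ for
the bounded self-adjoint operators on $H$, $\cS^+(H)$ for the non-negative ones,
and $C_s([0,T];\cS(H))$ for the strongly continuous maps into $\cS(H)$. Such maps
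are bounded, by the uniform boundedness principle. Inequalities between
operator-valued maps are pointwise in time.

Measurability of operator-valued maps is meant in the strong sense. By
separability, it is preserved by products, adjoints and weak limits. By the
Neumann series, it is also preserved by inversion of bounded, uniformly positive
maps. All maps constructed below are measurable for these reasons.

Put $S_t=e^{tA}$ and $M=\sup_{t\le T}|S_t|$. The assumptions, which are those
of~\cite{HT}, hold throughout. The maps $B,D_j:[0,T]\to\cL(U,H)$,
$C_j:[0,T]\to\cL(H)$, $Q:[0,T]\to\cS^+(H)$ and $R:[0,T]\to\cS^+(U)$ are each
measurable and bounded, $G\in\cS^+(H)$, and $R_t\ge\delta I$ with $\delta>0$.
There are $c>0$ and $\alpha\in(0,\frac12)$ such that
\begin{equation}\label{CD}
\sum_j|S_rC_j(t)x|^2\le c\,r^{-2\alpha}|x|^2,\qquad \sum_j|D_j(t)v|^2\le c\,|v|^2
\end{equation}
for $r\in(0,T]$, $t\in[0,T]$, $x\in H$ and $v\in U$. Consequently,
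\begin{equation}\label{noise}
\sum_j\big|S_r\big(C_j(t)x+D_j(t)v\big)\big|^2\le 2c\big(r^{-2\alpha}|x|^2+M^2|v|^2\big).
\end{equation}
We set $b=\sup_t|B_t|$ and, for $\gamma\ge0$,
\[
\eps_\gamma=4\int_0^Tr^{-2\alpha}e^{-\gamma r}\,dr,
\qquad\text{so that }\ \eps_\gamma\to0\ \text{ as }\gamma\to\infty .
\]

The $\beta^j$ are the coordinates of a cylindrical Wiener process on a filtered
probability space satisfying the usual conditions. The admissible controls form
the space $L^2_\cF(0,T;U)$ of adapted square-integrable processes. States are
sought in the Banach space $C_\cF$ of adapted, mean-square continuous $H$-valued
processes on $[0,T]$. We always use predictable versions.
Equation~\eqref{system} means
\begin{equation}\label{mild}
X_t=S_tx+\int_0^tS_{t-s}B_su_s\,ds+\sum_j\int_0^tS_{t-s}\sigma^j_s\,d\beta^j_s,
\qquad \sigma^j_s:=C_j(s)X_s+D_j(s)u_s .
\end{equation}
The following standard lemma covers both open-loop controls ($K=0$) and feedback
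controls ($v=0$). It is used only in Section~5.

\begin{lemma}\label{state}
Let $x\in H$ and $v\in L^2_\cF(0,T;U)$, and let $K:[0,T)\to\cL(H,U)$ be
measurable with $|K_t|\le L(T-t)^{-\alpha}$. Then \eqref{mild} with $u=KX+v$ has
a unique solution $X\in C_\cF$, and $u$ is admissible.
\end{lemma}

\begin{proof}
For any $X\in C_\cF$, the control $u=KX+v$ is admissible because $2\alpha<1$.
By~\eqref{noise}, the right side $\Psi(X)_t$ of~\eqref{mild} is defined in
$L^2(\Omega;H)$. To see that it is continuous in $t$, stop the stochastic
integral at $(t-\eta)^+$ and write its integrand as
$S_{t-\eta-s}S_\eta\sigma_s^j$. The stopped integral is mean-square continuous by
dominated convergence. By~\eqref{noise}, the omitted part tends to $0$ uniformly
in $t$ as $\eta\downarrow0$. Thus $\Psi$ maps $C_\cF$ into itself.

Since $|K_s|\le L(t-s)^{-\alpha}$ for $s<t\le T$, the It\^o isometry
and~\eqref{noise} give
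\[
\E|\Psi(X)_t-\Psi(X')_t|^2\le N\int_0^t(t-s)^{-2\alpha}\,\E|X_s-X'_s|^2\,ds
\]
for some constant $N$. When $N\eps_\gamma<1$, the map $\Psi$ is a contraction for
the norm $\sup_t(e^{-\gamma t}\E|X_t|^2)^{1/2}$.
\end{proof}

\section{Lyapunov equation: a direct estimate and well-posedness}

In this section $G$ may be any element of $\cS(H)$.

\subsection{The basic estimate}

Let $\cE$ be the Banach space of measurable maps $F:[0,T)\to\cS(H)$ with
\[
\|F\|_\gamma:=\sup_{t<T}\frac{|F_t|}{w_\gamma(t)}<\infty,
\qquad w_\gamma(t):=(T-t)^{-2\alpha}e^{\gamma(T-t)} .
\]
These norms are equivalent for all $\gamma\ge0$, and $\int_0^T|F_t|\,dt<\infty$
for $F\in\cE$. For $k\ge0$ define
\begin{equation}\label{T}
\cT_k(G,F)_t=e^{-k(T-t)}S_{T-t}^*GS_{T-t}+\int_t^Te^{-k(s-t)}S_{s-t}^*F_sS_{s-t}\,ds,
\end{equation}
with the integral taken in the strong sense. The map $\cT_k$ is linear and order
preserving in $(G,F)$. Its values lie in $C_s([0,T];\cS(H))$, by dominated
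convergence and the strong continuity of $S$ and $S^*$.

Let $A_0,\hC_j:[0,T)\to\cL(H)$ be measurable maps such that, for some $\kappa$,
all $x\in H$ and all $0\le t<s\le T$,
\begin{equation}\label{pair}
|A_0(t)|\le\kappa(T-t)^{-\alpha},\qquad
\sum_j|S_{s-t}\hC_j(t)x|^2\le\kappa(s-t)^{-2\alpha}|x|^2 .
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{pair}, and put $N_\kappa=M^2T^{2\alpha}+2\kappa M^2T^\alpha+\kappa$.
Let $P=\cT_k(G,F)$ with $k\ge0$ and $F\in\cE$. Then, for $t<T$, $|x|\le1$ and
$\gamma\ge0$,
\[
|P_t|+2|\ip{P_tx}{A_0(t)x}|+\sum_j|\ip{P_t\hC_j(t)x}{\hC_j(t)x}|
\le N_\kappa\big(|G|+\eps_\gamma\|F\|_\gamma\big)\,w_\gamma(t).
\]
\end{lemma}

\begin{proof}
Fix $t$ and $x$, and denote the left side by $\nu(P_t)$. For $\Gamma\in\cS(H)$
and $t<s\le T$,
\[
\nu(S_{s-t}^*\Gamma S_{s-t})
\le|\Gamma|\big(M^2+2\kappa M^2(T-t)^{-\alpha}+\kappa(s-t)^{-2\alpha}\big)
\le N_\kappa|\Gamma|(s-t)^{-2\alpha}.
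\]
Hence, by \eqref{T} and the triangle inequality,
\[
\nu(P_t)\le N_\kappa\Big(|G|(T-t)^{-2\alpha}
+\|F\|_\gamma\int_t^T(s-t)^{-2\alpha}w_\gamma(s)\,ds\Big).
\]
With $m=\min(s-t,T-s)$ we have $(s-t)(T-s)\ge m(T-t)/2$ and
$e^{-\gamma(s-t)}\le e^{-\gamma m}$. The last integral is therefore at most
$2w_\gamma(t)\int_t^Tm^{-2\alpha}e^{-\gamma m}\,ds\le\eps_\gamma w_\gamma(t)$.
\end{proof}

\subsection{The Lyapunov equation}

Suppose that $P\in C_s([0,T];\cS(H))$ satisfies, for some constant $N$,
\begin{equation}\label{class}
\sum_j|\ip{P_t\hC_j(t)x}{\hC_j(t)x}|\le N(T-t)^{-2\alpha}|x|^2,\qquad t<T,\ x\in H.
\end{equation}
By polarization, the series in
\[
\mathcal A(P):=A_0^*P+PA_0+\sum_j\hC_j^*P\hC_j
\]
converges weakly, and $\mathcal A(P)\in\cE$. The next result is Theorem~3.4
of~\cite{HT}. We shall need it only for $A_0=0$ and $\hC_j=C_j$, but the general
case has the same proof.

\begin{theorem}\label{Lyapunov}
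Assume \eqref{pair}, and let $f\in\cE$. The Lyapunov equation
$P=\cT_0(G,f+\mathcal A(P))$ has exactly one solution $P\in C_s([0,T];\cS(H))$
satisfying \eqref{class}. If $A_0=0$, $G\ge0$ and $f\ge0$, then $P\ge0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{key}, $\cT_0(G,F)$ satisfies \eqref{class} for every $F\in\cE$. So
the solutions are exactly the maps $\cT_0(G,F)$ where $F$ is a fixed point of
$F\mapsto f+\mathcal A(\cT_0(G,F))$ in $\cE$. By Lemma~\ref{key} with $G=0$, this
affine map has Lipschitz constant at most $N_\kappa\eps_\gamma$ for
$\|\cdot\|_\gamma$. It is thus a contraction for large $\gamma$. Under the
additional hypotheses it preserves the closed cone $\{F\ge0\}$.
\end{proof}

\section{Riccati equation: existence and uniqueness by one contraction}

Let $\cP$ be the set of $P\in C_s([0,T];\cS^+(H))$ with
\[
[P]:=\sup_{t<T}\Big(|P_t|+(T-t)^{2\alpha}\sup_{|x|\le1}\sum_j\ip{P_tC_j(t)x}{C_j(t)x}\Big)<\infty .
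\]
Note that $0\le P\le P'$ implies $[P]\le[P']$. For $P\in\cP$ and $t<T$, the
operators
\[
\mathbf Cx=(P_t^{1/2}C_j(t)x)_j,\qquad \mathbf Dv=(P_t^{1/2}D_j(t)v)_j
\]
take values in $\ell^2(H)$, with $|\mathbf C|^2\le[P](T-t)^{-2\alpha}$ and
$|\mathbf D|^2\le c[P]$. Hence the series $\sum_jC_j^*PC_j$, $\sum_jD_j^*PC_j$ and
$\sum_jD_j^*PD_j$ converge strongly, to $\mathbf C^*\mathbf C$,
$\mathbf D^*\mathbf C$ and $\mathbf D^*\mathbf D$. Define, pointwise on $[0,T)$,
\begin{gather*}
\Lambda^P=R+\sum_jD_j^*PD_j,\qquad
\lambda^P=-(\Lambda^P)^{-1}\Big(B^*P+\sum_jD_j^*PC_j\Big),\\
\cR(P)=Q+\sum_jC_j^*PC_j-(\lambda^P)^*\Lambda^P\lambda^P .
\end{gather*}
The map $\Lambda^P$ is bounded and $\Lambda^P\ge\delta I$. It follows that
\begin{equation}\label{gain}
|\lambda^P_t|\le\delta^{-1}\big(bT^\alpha+\sqrt c\,\big)\,[P]\,(T-t)^{-\alpha},
\end{equation}
and that $\cR(P)\in\cE$. The Riccati equation is $P=\cT_0(G,\cR(P))$, that is,
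\begin{equation}\label{RE}
P_t=S_{T-t}^*GS_{T-t}+\int_t^TS_{s-t}^*\,\cR(P)_s\,S_{s-t}\,ds,\qquad t\in[0,T].
\end{equation}

We shall handle $\cR$ through the expression
\[
h_t(P;x,v)=\ip{Q_tx}{x}+\ip{R_tv}{v}+2\ip{P_tx}{B_tv}
+\sum_j\big\langle P_t(C_j(t)x+D_j(t)v),\,C_j(t)x+D_j(t)v\big\rangle ,
\]
which is affine in $P$. Completing the square in $v$ gives
\begin{equation}\label{square}
h_t(P;x,v)=\ip{\cR(P)_tx}{x}+\ip{\Lambda^P_t(v-\lambda^P_tx)}{v-\lambda^P_tx}.
\end{equation}
Thus $\ip{\cR(P)_tx}{x}=\min_vh_t(P;x,v)$, and the minimum is attained at
$v=\lambda^P_tx$.

\begin{lemma}\label{order}
For $P\in\cP$ and $k\ge\delta^{-1}b^2[P]$, we have
$-kP\le\cR(P)\le Q+\sum_jC_j^*PC_j$.
\end{lemma}

\begin{proof}
For the upper bound, take $v=0$. For the lower bound, $P_t^2\le|P_t|P_t$ gives
\[
h_t(P;x,v)\ge\delta|v|^2-2b|P_tx||v|\ge-\delta^{-1}b^2|P_tx|^2\ge-k\ip{P_tx}{x}.
\qedhere
\]
\end{proof}

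\begin{lemma}\label{Lip}
Given $k,\rho\ge0$, there is $\gamma\ge0$ with the following property. If
$F,F'\in\cE$, and if $P=\cT_k(G,F)$ and $P'=\cT_k(G,F')$ belong to $\cP$ with
$[P],[P']\le\rho$, then
\[
\big\|(\cR(P)+kP)-(\cR(P')+kP')\big\|_\gamma\le\tfrac12\|F-F'\|_\gamma .
\]
\end{lemma}

\begin{proof}
Put $A_0=B\lambda^{P'}$ and $\hC_j=C_j+D_j\lambda^{P'}$. By \eqref{noise},
\eqref{gain} and the inequality $T-t\ge s-t$, they satisfy \eqref{pair} with a
constant $\kappa$ that depends only on $\rho$ and the data. Let
$\Delta=P-P'=\cT_k(0,F-F')$. For $|x|\le1$ and $v=\lambda^{P'}_tx$,
formula~\eqref{square} and Lemma~\ref{key} give
\begin{align*}
\big\langle(\cR(P)-\cR(P')+k\Delta)_tx,\,x\big\rangle
&\le h_t(P;x,v)-h_t(P';x,v)+k|\Delta_t|\\
&=2\ip{\Delta_tx}{A_0(t)x}+\sum_j\ip{\Delta_t\hC_j(t)x}{\hC_j(t)x}+k|\Delta_t|\\
&\le(1+k)N_\kappa\,\eps_\gamma\|F-F'\|_\gamma\,w_\gamma(t).
\end{align*}
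Exchanging $P$ and $P'$ gives the same bound for the negative of the left side.
The operator on the left is self-adjoint, so the bound holds for its norm. Choose
$\gamma$ with $(1+k)N_\kappa\eps_\gamma\le\frac12$.
\end{proof}

The last lemma says that $kP$ may be added to both sides of a mild equation.

\begin{lemma}\label{shift}
Let $P\in C_s([0,T];\cS(H))$, $F\in\cE$ and $k\ge0$. Then $P=\cT_0(G,F)$ if and
only if $P=\cT_k(G,F+kP)$.
\end{lemma}

\begin{proof}
Given $t\in[0,T]$ and $x\in H$, put $x_s=S_{s-t}x$, $p(s)=\ip{P_sx_s}{x_s}$ and
$f(s)=\ip{F_sx_s}{x_s}$. By the semigroup property, $P=\cT_k(G,F+kP)$ holds if
and only if, for all $t$ and $x$,
\[
p(s)=e^{-k(T-s)}\ip{Gx_T}{x_T}+\int_s^Te^{-k(r-s)}\big(f(r)+kp(r)\big)\,dr,
\qquad s\in[t,T].
\]
This scalar identity says that $p$ is absolutely continuous, $p'=-f$ almost
everywhere, and $p(T)=\ip{Gx_T}{x_T}$. These conditions do not involve $k$.
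\end{proof}

\begin{theorem}\label{Riccati}
Under the assumptions of Section~2, equation \eqref{RE} has exactly one solution
in $\cP$. That is, it has exactly one solution $P\in C_s([0,T];\cS^+(H))$ such
that, for some constant $N$,
\[
\Big|\sum_jC_j^*(t)P_tC_j(t)\Big|\le N(T-t)^{-2\alpha},\qquad t\in[0,T).
\]
\end{theorem}

\begin{proof}
\emph{Existence.} Theorem~\ref{Lyapunov}, with $A_0=0$, $\hC_j=C_j$ and $f=Q$,
provides $\Pi\in\cP$ such that
\[
\Pi=\cT_0(G,\overline F),\qquad \overline F:=Q+\sum_jC_j^*\Pi C_j .
\]
Let $k=\delta^{-1}b^2[\Pi]$, and consider the non-empty closed set
\[
\cI=\{F\in\cE:\ 0\le F\le\overline F+k\Pi\}.
\]
Let $F\in\cI$ and $P=\cT_k(G,F)$. Since $\cT_k$ preserves order,
Lemma~\ref{shift} gives
\[
0\le P\le\cT_k(G,\overline F+k\Pi)=\Pi .
\]
Hence $P\in\cP$ and $[P]\le[\Pi]$. By Lemma~\ref{order},
\[
0\le\cR(P)+kP\le Q+\sum_jC_j^*PC_j+kP\le\overline F+k\Pi .
\]
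So $\Phi(F):=\cR(P)+kP$ defines a map of $\cI$ into itself. It is a contraction,
by Lemma~\ref{Lip} with $\rho=[\Pi]$. At its fixed point we have
$P=\cT_k(G,\cR(P)+kP)$, which is \eqref{RE} by Lemma~\ref{shift}.

\emph{Uniqueness.} Let $P,P'\in\cP$ be solutions. Apply Lemma~\ref{Lip} with
$k=0$, $\rho=\max([P],[P'])$, $F=\cR(P)$ and $F'=\cR(P')$. It gives
$\|F-F'\|_\gamma\le\frac12\|F-F'\|_\gamma$. Hence $F=F'$ and $P=P'$.
\end{proof}

\begin{remark}
Since $|\cT_k(0,F)_t|\le M^2\int_0^T|F_s|\,ds$, the explicit iterates
$\cT_k(G,\Phi^n(0))$ converge to $P$ geometrically in operator norm, uniformly on
$[0,T]$.
\end{remark}

\section{The optimal feedback}

We use It\^o's formula in the following form; see \cite[Chapter~4]{DZ}. Let
$Z_s=z+\int_0^sa_\tau\,d\tau+\sum_j\int_0^sg^j_\tau\,d\beta^j_\tau$, where $z\in H$
and $a,g^j$ are predictable $H$-valued processes with
$\E\int_0^r(|a_s|^2+\sum_j|g^j_s|^2)\,ds<\infty$. Then, for $\Gamma\in\cS(H)$,
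\begin{equation}\label{Ito}
\E\ip{\Gamma Z_r}{Z_r}=\ip{\Gamma z}{z}
+\E\int_0^r\Big(2\ip{\Gamma Z_s}{a_s}+\sum_j\ip{\Gamma g^j_s}{g^j_s}\Big)ds .
\end{equation}

\begin{theorem}\label{feedback}
Under the assumptions of Section~2, let $P\in\cP$ be the solution of \eqref{RE},
and let $x\in H$. For every admissible control $u$, with state $X$,
\begin{equation}\label{energy}
J(x,u)=\ip{P_0x}{x}
+\E\int_0^T\ip{\Lambda^P_s(u_s-\lambda^P_sX_s)}{u_s-\lambda^P_sX_s}\,ds .
\end{equation}
The closed-loop equation, namely \eqref{mild} with $u=\lambda^PX$, has a unique
solution $\overline X\in C_\cF$. The control $\overline u=\lambda^P\overline X$ is
admissible and is the unique optimal control, and
$J(x,\overline u)=\ip{P_0x}{x}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{state} and \eqref{noise},
\begin{equation}\label{dom}
\sup_{r\le T}\ \E\int_0^r\Big(|S_{r-s}X_s|^2+|S_{r-s}B_su_s|^2
+\sum_j|S_{r-s}\sigma^j_s|^2\Big)ds<\infty .
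\end{equation}
Fix $r\in(0,T]$. Applying $S_{r-s}$ to \eqref{mild} at time $s\le r$ shows that
$S_{r-s}X_s$ is a version of the process $Z_s$ with $z=S_rx$,
$a_s=S_{r-s}B_su_s$ and $g^j_s=S_{r-s}\sigma^j_s$. So \eqref{Ito} reads
\begin{multline}\label{frozen}
\E\ip{\Gamma X_r}{X_r}=\ip{S_r^*\Gamma S_rx}{x}\\
+\E\int_0^r\Big(2\ip{S_{r-s}^*\Gamma S_{r-s}X_s}{B_su_s}
+\sum_j\ip{S_{r-s}^*\Gamma S_{r-s}\sigma^j_s}{\sigma^j_s}\Big)ds .
\end{multline}
Take $\Gamma=\cR(P)_r$ and integrate over $r\in(0,T)$. Then add \eqref{frozen}
with $r=T$ and $\Gamma=G$. All sums and integrals converge absolutely, by
\eqref{dom} and because $\int_0^T|\cR(P)_r|\,dr<\infty$. We may therefore
integrate in $r$ first. For each $s$, the operators $S_{r-s}^*\Gamma S_{r-s}$
then add up to $P_s$, by \eqref{RE}. This gives
\[
\E\ip{GX_T}{X_T}+\E\int_0^T\ip{\cR(P)_sX_s}{X_s}\,ds
=\ip{P_0x}{x}+\E\int_0^T\Big(2\ip{P_sX_s}{B_su_s}+\sum_j\ip{P_s\sigma^j_s}{\sigma^j_s}\Big)ds .
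\]
Adding the running cost to both sides, we obtain
\[
J(x,u)=\ip{P_0x}{x}+\E\int_0^T\big(h_s(P;X_s,u_s)-\ip{\cR(P)_sX_s}{X_s}\big)\,ds,
\]
which is \eqref{energy} by \eqref{square}.

Since $\Lambda^P\ge\delta I$, it follows that $J(x,u)\ge\ip{P_0x}{x}$, with
equality if and only if $u=\lambda^PX$ almost everywhere. By \eqref{gain} and
Lemma~\ref{state} with $K=\lambda^P$ and $v=0$, the closed-loop equation has a
unique solution, and the control it defines is admissible.
\end{proof}

\section{Example: the controlled Anderson model}

\begin{example}
The motivating example of \cite{HT} is the equation
\[
dX_t(y)=\big(\partial_y^2X_t(y)+a(t,y)u_t(y)\big)\,dt+X_t(y)\,dW(t,y),\qquad y\in(0,1),
\]
with zero boundary values, space-time white noise and a bounded measurable
function $a$. Here $H=U=L^2(0,1)$, $D_j=0$, and $C_j$ is multiplication by
$e_j(y)=\sqrt2\sin(j\pi y)$. Let $p_r$ be the Dirichlet heat kernel. Parseval's
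identity gives
\[
\sum_j|S_rC_jx|^2=\int_0^1\!\!\int_0^1p_r(y,z)^2x(z)^2\,dz\,dy
=\int_0^1p_{2r}(z,z)\,x(z)^2\,dz\le(8\pi r)^{-1/2}|x|^2 .
\]
So \eqref{CD} holds with $\alpha=\frac14$, and Theorems~\ref{Riccati}
and~\ref{feedback} apply to any cost \eqref{cost} with $Q$, $R$ and $G$ as in
Section~2.
\end{example}

\end{document}
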